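# Exact matching of bivariate marginals by a spline copula density is undecidable

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that the bivariate marginals of a copula density $c$ on $[0,1]^d$ are known. Cheng and Huang [1] estimate $c$ by a nonnegative tensor product linear spline with uniform univariate marginals, and they penalize the squared $L^2$ distance between its bivariate marginals and the known ones. Take the most favorable case, in which the known marginals are linear splines themselves. Can the penalty then be made exactly zero, and how many knots does this take?

We show that for $d\ge3$ no algorithm answers the first question and no computable function bounds the answer to the second. This is so even when $c$ is bounded and the knots of the marginals are fixed in advance. The following notation is used throughout.

- A *spline* is a continuous function that is affine in each variable on every cell of a rectangular grid with finitely many rational knots.
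- $W_{1/m}$ is the space of splines on $[0,1]^d$ with knots $0,1/m,\dots,1$ on each axis. Their B-spline coefficients are their values at the grid points. Every spline on $[0,1]^d$ lies in some $W_{1/m}$.
- $H_{ij}f$ is the marginal of $f$ in the variables $(x_i,x_j)$, and $Hf=(H_{ij}f)_{i<j}$.
- $\mathcal P_m$ is the set of families $p=(p_{ij})_{1\le i<j\le d}$ of bivariate spline copula densities with knots $0,1/m,\dots,1$. A family is *rational* if its B-spline coefficients are rational.
- An *extension* of $p$ is an integrable $f\ge0$ with $Hf=p$. It is automatically a copula density.
- $m^*(p)$ is the least $m$ such that $p$ has an extension in $W_{1/m}$, and $m^*(p)=\infty$ if there is none.
- A set $E\subset\{0,1,2,\dots\}$ is *recursively enumerable* if it is the set of inputs on which some program halts.

## 2 Methodology and main results

Up to a constant factor, the smallest value that the penalty of [1] can take is
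$$
\Pi_m(p)=\min\Big\{\sum_{i<j}\|H_{ij}s-p_{ij}\|_2^2:\ s\in W_{1/m}\text{ is a copula density}\Big\}.
$$
The known marginals can be imposed on the estimator as exact constraints if and only if $\Pi_m(p)=0$. For rational $p$ and fixed $m$, this is a rational linear feasibility problem. Trying $m=1,2,\dots$ therefore finds a spline extension whenever one exists.

In neighboring problems no refinement is needed. Univariate spline densities are the marginals of their product. If only $p_{12}$ and $p_{23}$ are prescribed, the grid values of $p_{12}p_{23}$ define a spline extension. If all the marginals are constant on the cells of a grid, any extension can be averaged over those cells. Theorem 1 shows that with three linear spline marginals, the search over $m$ can imitate an arbitrary computation.

**Theorem 1.** *Let $d\ge3$ and let $E$ be recursively enumerable. There are an integer $m_0$ and families $p^\tau\in\mathcal P_{m_0}$, $0\le\tau\le1$, whose B-spline coefficients are rational polynomials in $\tau$ of degree at most two, such that the following hold.*

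*(a) Each $p^\tau$ equals $Hc^\tau$ for a copula density $c^\tau$, and $\sup_\tau\|c^\tau\|_\infty<\infty$.*

*(b) If $k\in E$ and $\tau=2^{-k}$, then $p^\tau$ has a spline extension.*

*(c) If $k\notin E$ and $\tau=2^{-k}$, then $p^\tau$ has no continuous extension.*

In case (c), raising the degree of the splines or moving their knots cannot help.

**Corollary 1.** *For each $d\ge3$ there is a fixed $m_0$ with the following properties.*

*(a) No algorithm decides whether $m^*(p)<\infty$ for those rational $p\in\mathcal P_{m_0}$ that have a bounded extension. The same holds for the existence of a continuous extension.*

*(b) Among rational $p\in\mathcal P_{m_0}$ with $m^*(p)<\infty$, the number $m^*(p)$ is not bounded by any computable function of the number of digits of $p$.*

*(c) The set $\{p\in\mathcal P_{m_0}:m^*(p)<\infty\}$ is not semialgebraic.*

Earlier work on overlapping marginals mostly asks whether some joint law exists; see Durante, Klement and Quesada-Molina [3] and their references. Gladkov, Kolesnikov and Zimin [5] give sufficient conditions for this, and also bounded marginals whose only joint law is singular. In Theorem 1 a bounded joint density always exists, and only its regularity is in question.

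The closest results on complexity are those of De Loera and Onn [2] and of Wang and Navascués [9]. The former show that finite three-way tables with given two-way margins represent every rational polytope. This concerns a single grid, where the problem remains decidable. The latter obtain undecidability and non-semialgebraic marginal sets for translation-invariant laws of infinitely many variables. Theorem 1 needs three variables.

Theorem 2 shows that approximate matching is always possible and that positivity restores exact matching. The interior point condition in Theorem 1 of [1] cannot be used for this purpose, since the nonnegative cone of $L^2$ has empty interior. A pointwise lower bound takes its place.

**Theorem 2.** *Let $p\in\mathcal P_{m_0}$ have an extension $c$, let each $p_{ij}$ be $L$-Lipschitz in each variable, and let $m$ be a multiple of $m_0$.*

*(a) $\Pi_m(p)\le 8d(d-1)L^2/m^2$.*

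*(b) If $c\ge\kappa>0$, then $\Pi_m(p)=0$ whenever $m\ge2d(d-1)L/\kappa$.*

*(c) If every $p_{ij}$ is strictly positive on $[0,1]^2$, then $p$ has a spline extension if and only if it has a continuous extension.*

The marginals in Theorem 1 have zeros. We do not know whether the undecidability persists for strictly positive marginals.

## 3 Proofs

### 3.1 Proof of Theorem 1

The proof uses three lemmas. Lemma 1 turns a computation into strict inequalities between functions of one variable. Lemma 2 expresses one comparison through the marginals of a bivariate function. Lemma 3 combines these comparisons into three bivariate marginals.

A *system* consists of finitely many unknown continuous functions $F_j$ on $[-5,5]$ and finitely many inequalities
$$
\sum_{j\in J_i}e_{ij}F_j(\gamma_{ij}t)>0\qquad\text{for all }t\in Z_i. \tag{1}
$$
Here $J_i\neq\emptyset$, $e_{ij}=\pm1$, $\gamma_{ij}\in\{1,2,3,5\}$, and $Z_i$ is either $[-1,1]$ or a single point of $[0,1]$. Unknowns that occur in no inequality are discarded.

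**Lemma 1.** *For every recursively enumerable $E$ there is a system with a parameter $\tau$ that is solvable at $\tau=2^{-k}$ if and only if $k\in E$. Each $Z_i$ is $[-1,1]$, $\{1\}$ or $\{\tau\}$, and nothing else depends on $\tau$.*

*Proof.* Let $P=\{2,3,5\}$. We use a machine whose three counters are stored as the exponents of these primes in an integer $n$. It has finitely many states, including an initial state $q_0$ and a halting state. Every nonhalting state $q$ carries one instruction, with $r\in P$, of one of two types:

- (I) replace $n$ by $rn$ and go to $q'$;
- (D) if $r\mid n$, replace $n$ by $n/r$ and go to $q'$; otherwise go to $q''$.

By Minsky's theorem [8], there is a two-counter machine that, started with counter values $(2^k,0)$, halts exactly when $k\in E$. A third counter lets us first convert $k$ into $2^k$ by repeated doubling. We may therefore fix a machine as above that halts from $(q_0,n=2^k)$ exactly when $k\in E$.

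Introduce an unknown $F_q$ for each state and an unknown $U_R$ for each $R\subset P$. For $t\in[-1,1]$, require
$$
3F_q(rt)>F_{q'}(t)\qquad\text{for each instruction (I)}, \tag{2}
$$
$$
3F_q(t)>F_{q'}(rt)+U_P(rt),\quad 3F_q(t)>F_{q''}(t)+U_{P\setminus\{r\}}(t)\qquad\text{for each instruction (D)}, \tag{3}
$$
$$
3U_R(t)>U_R(rt)\qquad\text{for }r\in R\subset P. \tag{4}
$$
Require also
$$
U_R(1)>0\quad(R\subset P),\qquad F_{q_0}(\tau)<0. \tag{5}
$$
Let $\tau=2^{-k}$, and let $(q_l,n_l)$, $l=0,1,\dots$, be the run with $n_0=2^k$.

Suppose that (2)–(5) have a solution. By (4) and (5), $U_R(1/n)>0$ whenever $n$ is a product of primes in $R$, the empty product included. The inequality in (2) or (3) that describes step $l$ then gives
$$
F_{q_{l+1}}(1/n_{l+1})<3F_{q_l}(1/n_l).
$$
Hence $F_{q_l}(1/n_l)\le3^lF_{q_0}(\tau)$. The unknowns are bounded and $F_{q_0}(\tau)<0$, so the run is finite.

Conversely, suppose that the run halts at step $T$. Its configurations are then distinct. Let $X$ be the finite set of numbers $\nu/n_l\le5$, where $\nu$ is a positive integer and $0\le l\le T$. Let $X_R$ consist of those $x\in X$ for which $1/x$ is not a product of primes in $R$. Then $1\in X\setminus X_R$, and
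$$
x\in X_R,\quad x\le1,\quad r\in R\quad\Longrightarrow\quad rx\in X_R. \tag{6}
$$
Put $\psi_x(t)=(1-|t/x-1|/\delta)_+$, with $\delta>0$ so small that the functions $\psi_x$, $x\in X$, have disjoint supports. Note that $\psi_{rx}(rt)=\psi_x(t)$. With $C=3^T\max_l n_l^2$, define
$$
F_q=-\sum_{l:\,q_l=q}3^l\psi_{1/n_l},\qquad U_R=-C\sum_{x\in X_R}x^2\psi_x .
$$
We claim that (2)–(4) hold with $\ge$ in place of $>$. All the functions are nonpositive, so we need only consider points where the left side is negative.

In (4), suppose that $\psi_x(t)>0$ with $x\in X_R$ and $t\le1$. The support of $\psi_x$ is an interval that avoids $1$, so $x<1$. By (6),
$$
U_R(rt)\le-Cr^2x^2\psi_x(t)\le3U_R(t).
$$

In (2) and (3), a negative left side equals $-3^{l+1}\theta$, where $q=q_l$, $l<T$, and $\theta$ is the value of $\psi_{1/n_l}$ at the argument of $F_q$. If the inequality describes the step that the machine takes, then the $F$-term on its right side is at most $-3^{l+1}\theta$. Otherwise there are two cases. In the first inequality of (3) we have $r\nmid n_l$, so $r/n_l\in X_P$. In the second we have $r\mid n_l$, so $1/n_l\in X_{P\setminus\{r\}}$. In both cases the $U$-term is at most $-3^T\theta$, because $Cx^2\ge3^T$ on $X$. This proves the claim.

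Now add $1/2$ to every unknown. In (2)–(4) the left sides increase by $3/2$ and the right sides by at most $1$, so these inequalities become strict. Also $U_R(1)=1/2$ and $F_{q_0}(\tau)=-1/2$, which gives (5).

It remains to reach the form (1). Write each inequality as a positive sum of terms $\pm F(\gamma t)$, repeating a term three times where necessary. Give each term a new unknown $G$. Replace the inequality by the conditions $\pm F(\gamma t)-G(t)>0$, one for each term, together with $\sum G(t)>0$, all on the same set of $t$. The new conditions imply the old one. Conversely, by compactness, they are satisfied by taking $G(t)=\pm F(\gamma t)-\varepsilon$ on $[-1,1]$ for small $\varepsilon>0$ and extending continuously. ∎

The next lemma builds on a fact due to Lorentz [6]: a triangle $\{x<y\}$ in a square is determined by its two marginals. We modify the marginals so that they become compactly supported splines and the rigidity survives only at the points $(t,t)$ with $t\in Z$.

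Let
$$
\chi(x)=\min\{1,(10-|x|)_+/6\},\qquad N(x)=\int_0^x\chi .
$$
Then $\int\chi=14$, $N$ maps $[-10,10]$ onto $[-7,7]$, and $N(x)=x$ for $|x|\le4$. For $Z=[-1,1]$, define
$$
\rho_Z(s)=\begin{cases}0,&|s|\le1,\\ (|s|-1)^2/6,&1\le|s|\le4,\\ (7-|s|)(|s|-3)/2,&4\le|s|\le7.\end{cases}
$$
For $Z=\{\tau\}$ with $0\le\tau\le1$, let $Q$ be the quadratic B-spline with knots $0,1,2,3$, and define
$$
\rho_Z(s)=\rho_{[-1,1]}(s)+\frac1{24}\sum_{l=-3}^{1}(l+1-\tau)(l+2-\tau)\,Q(s-l).
$$
By Marsden's identity [7], the sum equals $(s-\tau)^2$ on $[-1,2]$. Only the coefficient with $l=-1$ can be negative, and its B-spline vanishes outside $[-1,2]$. The sum is therefore nonnegative. It is supported in $[-3,4]$, and its second derivative, being a second difference of the coefficients, is at most $24$ in absolute value.

In both cases $\rho_Z$ is nonnegative, continuously differentiable and piecewise quadratic, and its zero set is $Z\cup\{-7,7\}$. The function $\beta_Z(s)=s+\rho_Z'(s)$ equals $-5$ on $[-7,-4]$, increases strictly on $[-4,4]$, and equals $5$ on $[4,7]$. Consequently
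$$
b_Z(x)=\beta_Z(N(x))\chi(x)
$$
is a spline with integer knots, $|b_Z|\le5\chi$, and $\int b_Z=0$. The coefficients of $b_{\{\tau\}}$ are rational polynomials in $\tau$ of degree at most two.

We say that $g$ *realizes* $(f,\tilde f)$ for $Z$ if $0\le g(x,y)\le\chi(x)\chi(y)$ and
$$
\int g(\cdot,y)\,dy=7\chi-b_Z-f,\qquad\int g(x,\cdot)\,dx=7\chi+b_Z-\tilde f. \tag{7}
$$
Write $F(t)=\int_{-\infty}^tf$ and $\tilde F(t)=\int_{-\infty}^t\tilde f$.

**Lemma 2.** *For each such $Z$, the following hold.*

*(a) Some measurable $g$ realizes $(0,0)$.*

*(b) If a continuous $g$ realizes $(f,\tilde f)$, then $F>\tilde F$ on $Z$.*

*(c) Let $f,\tilde f$ be splines with support in $[-6,6]$ and integral zero, and suppose that $F>\tilde F$ on $Z$. Then for every sufficiently small $\varepsilon>0$, some spline realizes $(\varepsilon f,\varepsilon\tilde f)$.*

*Proof.* We use the following form of the max-flow min-cut theorem (Gale [4]). Let $a_l$ and $\tilde a_{l'}$ be finite nonnegative sequences with equal sums, and let $M_{ll'}\ge0$. A matrix with entries in $[0,M_{ll'}]$, row sums $a_l$ and column sums $\tilde a_{l'}$ exists if and only if
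$$
\sum_{l\in S,\ l'\notin S'}M_{ll'}-\sum_{l\in S}a_l+\sum_{l'\in S'}\tilde a_{l'}\ge0\qquad\text{for all }S,S'. \tag{8}
$$

Let $a,\tilde a$ be the two right sides of (7). For measurable $u,v:[-10,10]\to[0,1]$, define $s,t$ by $\int u\chi=7+s$ and $\int v\chi=7+t$. The continuous counterpart of the left side of (8) is
$$
\Delta(u,v)=(7+s)(7-t)-\int ua+\int v\tilde a=\Delta_0(u,v)+\ell(u,v),
$$
where
$$
\Delta_0(u,v)=49-st+\int(u+v)b_Z,\qquad\ell(u,v)=\int uf-\int v\tilde f.
$$
Put $u^*=1_{\{N\le s\}}$. Since $\beta_Z$ is nondecreasing,
$$
\int(u-u^*)b_Z=\int(u-u^*)\big(\beta_Z(N)-\beta_Z(s)\big)\chi\ge0 .
$$
If $|s|<4$, equality forces $u=u^*$ almost everywhere. Also $\int u^*b_Z=(s^2-49)/2+\rho_Z(s)$. Treating $v$ in the same way, we obtain
$$
\Delta_0(u,v)\ge\tfrac12(s-t)^2+\rho_Z(s)+\rho_Z(t)\ge0. \tag{9}
$$
Moreover, when $|s|,|t|<7$,
$$
\Delta_0(u,v)=0\iff u=v=1_{[-10,t]}\text{ a.e. and }t\in Z. \tag{10}
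$$

(a) Take $f=\tilde f=0$. Apply (8) to the integrals of $a$, $\tilde a$ and $\chi(x)\chi(y)$ over the intervals and squares of the grid $\mathbb Z/m$. The condition holds by (9). Spread each entry of the resulting matrix over its square in proportion to $\chi(x)\chi(y)$. Any weak-star limit point of these functions in $L^\infty$, as $m\to\infty$, realizes $(0,0)$.

(b) For $t\in Z$, take $u=v=1_{[-10,t]}$. By (7) and (10),
$$
F(t)-\tilde F(t)=\Delta(u,v)=\iint_{x<t<y}\big(\chi(x)\chi(y)-g\big)+\iint_{y<t<x}g .
$$
Both integrands are nonnegative. If both integrals vanished, continuity would give $g(t,t)=1$ and $g(t,t)=0$.

(c) Let $\mathcal U$ be the set of pairs $(u,v)$ with $|s|,|t|\le13/2$. It is weak-star compact, and $\Delta_0$ and $\ell$ are weak-star continuous on it. By (10) and the hypothesis, $\ell>0$ wherever $\Delta_0=0$. Thus $\Delta_0$ is bounded away from zero on the compact set $\mathcal U\cap\{\ell\le0\}$. Since $\ell$ is bounded, every sufficiently small $\varepsilon>0$ satisfies
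$$
\min_{\mathcal U}\,(\Delta_0+\varepsilon\ell)>0,\qquad|\varepsilon f|\le\chi,\qquad|\varepsilon\tilde f|\le\chi. \tag{11}
$$
Fix such an $\varepsilon$, and let $a,\tilde a$ now be the marginals prescribed by (7) for $(\varepsilon f,\varepsilon\tilde f)$. Both lie between $\chi$ and $13\chi$.

Take $m$ large and such that all knots lie in $\mathbb Z/m$. Put
$$
a_l=a(l/m)/m,\qquad\tilde a_l=\tilde a(l/m)/m,\qquad\chi_l=\chi(l/m)/m,\qquad M_{ll'}=\chi_l\chi_{l'} .
$$
The trapezoidal rule is exact for these splines, so $\sum a_l=\sum\tilde a_l=98$ and $\sum\chi_l=14$. To verify (8), write $\sigma=\sum_S\chi_l$ and $\sigma'=\sum_{S'}\chi_l$. The left side of (8) is at least
$$
\sigma(14-\sigma')-13\sigma+\sigma'=\sigma+\sigma'-\sigma\sigma',
$$
which is nonnegative if $\min(\sigma,\sigma')\le1$. Writing the last two sums in (8) over the complements gives the same lower bound with $14-\sigma$ and $14-\sigma'$ in place of $\sigma$ and $\sigma'$. This settles the case $\max(\sigma,\sigma')\ge13$.

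In the remaining case, let $u$ and $v$ be the indicators of the unions of the intervals $[l/m,(l+1)/m)$ over $l\in S$ and $l\in S'$, respectively. For large $m$ we have $(u,v)\in\mathcal U$. Since $a,\tilde a,\chi$ are Lipschitz, the left side of (8) equals $(\Delta_0+\varepsilon\ell)(u,v)+O(1/m)$, uniformly in $S,S'$. By (11) it is positive for large $m$.

The required matrix therefore exists. Multiply it by $m^2$ and use its entries as the grid values of a spline $g$. The bounds on $g$ and the equations (7) hold at the knots, and hence everywhere. ∎

We now associate three bivariate splines with a system (1). Two devices are taken from the work of De Loera and Onn [2] on finite tables: zero margins exclude unwanted cells, and a cycle of cells makes copies of one unknown.

Each of the three axes is a finite disjoint union of labelled copies of $[-50,50]$.

- The first axis has a label $j$ for each unknown.
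- The second has a label $i$ for each inequality and a label $[i,j]$ for each pair with $j\in J_i$.
- The third has labels $(i,+1)$ and $(i,-1)$ for each inequality.

A *block* is a product of three labelled intervals, with local coordinates $(x,y,z)$. For each $j$, arrange the inequalities containing $F_j$ in a cycle, possibly of length one, and let $i'$ denote the successor of $i$ in that cycle.

Call functions $f_j$ and $g_{ij}$ *admissible* if $|f_j|\le\chi$, $\int f_j=0$, and each $g_{ij}$ realizes a pair $(f_{ij},\tilde f_{ij})$ for $Z_i$, where
$$
f_{ij}(x)=e_{ij}\gamma_{ij}f_j(\gamma_{ij}x),\qquad\sum_{j\in J_i}\tilde f_{ij}=0. \tag{12}
$$
Let $\phi(z)=(1-|z|)_+$, and abbreviate $\gamma=\gamma_{ij}$. Admissible functions define $w\ge0$ by the following table, for each pair with $j\in J_i$. On all other blocks $w=0$.

| Block | Value of $w$ |
|---|---|
| $j,\ i,\ (i,+1)$ | $\gamma^{-1}g_{ij}(x/\gamma,y)\,\phi(z)$ |
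| $j,\ i,\ (i,-1)$ | $\gamma^{-1}\{\chi(x/\gamma)\chi(y)-g_{ij}(x/\gamma,y)\}\,\phi(z)$ |
| $j,\ [i,j],\ (i,e_{ij})$ | $\{\chi(x)+f_j(x)\}\,\phi(y)\phi(z)$ |
| $j,\ [i,j],\ (i',-e_{i'j})$ | $\{\chi(x)-f_j(x)\}\,\phi(y)\phi(z)$ |

The label pair $j,(i,\pm1)$ belongs to exactly two listed blocks. One comes from the first two rows and contributes $\mp e_{ij}f_j(x)\phi(z)$ to $H_{13}w$. The other comes from the last two rows and cancels this term. Together with (7) and (12), this shows that $\eta=Hw$ is the same for all admissible choices. Its nonzero parts are as follows.

| Marginal | Labels | Value |
|---|---|---|
| $\eta_{12}$ | $j,\ i$ | $\gamma^{-1}\chi(x/\gamma)\chi(y)$ |
| $\eta_{12}$ | $j,\ [i,j]$ | $2\chi(x)\phi(y)$ |
| $\eta_{13}$ | $j,\ (i,\pm1)$ | $\{\gamma^{-1}(7\chi\mp b_{Z_i})(x/\gamma)+\chi(x)\}\,\phi(z)$ |
| $\eta_{23}$ | $i,\ (i,\pm1)$ | $\lvert J_i\rvert\,(7\chi\pm b_{Z_i})(y)\,\phi(z)$ |
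| $\eta_{23}$ | $[i,j]$ with $(i,e_{ij})$ or $(i',-e_{i'j})$ | $14\phi(y)\phi(z)$ |

These are splines with integer knots that vanish on the boundaries of their squares.

**Lemma 3.** *There is a function $w^0$ with $0\le w^0\le1$ and $Hw^0=\eta$. If the system is solvable, there is a spline $w\ge0$ with $Hw=\eta$. If there is a continuous $w\ge0$ with $Hw=\eta$, the system is solvable.*

*Proof.* To obtain $w^0$, take $f_j=0$ and take each $g_{ij}$ from Lemma 2(a).

Suppose that the system has a solution. Strict inequalities on compact sets survive small uniform perturbations. We may therefore take each $F_j$ to be continuously differentiable, piecewise quadratic with rational knots, and supported in $[-6,6]$. Put
$$
F_{ij}(t)=e_{ij}F_j(\gamma_{ij}t),\qquad\tilde F_{ij}=F_{ij}-\frac1{|J_i|}\sum_{j'\in J_i}F_{ij'} .
$$
The derivatives $f_j,f_{ij},\tilde f_{ij}$ are splines with support in $[-6,6]$ and integral zero, and they satisfy (12). By (1), $F_{ij}>\tilde F_{ij}$ on $Z_i$. Multiply all of them by one sufficiently small $\varepsilon>0$. Lemma 2(c) then provides splines $g_{ij}$ that complete an admissible choice, and the resulting $w$ is a spline.

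Now let $w\ge0$ be any continuous function with $Hw=\eta$. Wherever $w$ is positive, all three marginals are positive at the corresponding projections. Given the second label of a block, the supports of $\eta_{12}$ and $\eta_{23}$ leave only the first and third labels shown in the first table. Thus $w$ vanishes outside the listed blocks.

Define the *excess* of a block to be the function $x\mapsto\iint(w-w^0)\,dy\,dz$ on that block. A pair of first and second labels, or of first and third labels, occurs in either no listed block or exactly two. Since $Hw=Hw^0$, two blocks sharing such a pair have opposite excesses. Apply this along the sequence
$$
\big(j,i,(i,-e_{ij})\big),\ \ \big(j,i,(i,e_{ij})\big),\ \ \big(j,[i,j],(i,e_{ij})\big),\ \ \big(j,[i,j],(i',-e_{i'j})\big),\ \ \big(j,i',(i',-e_{i'j})\big).
$$
The first and last blocks have the same excess. This excess therefore does not depend on $i$; call it $f_j$. The block $(j,i,(i,+1))$ then has excess $-e_{ij}f_j$.

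On the block $(j,i,(i,+1))$, put $g_{ij}(x,y)=\gamma\int w(\gamma x,y,z)\,dz$. This function is continuous, and the formula for $\eta_{12}$ gives $0\le g_{ij}\le\chi(x)\chi(y)$. It realizes a pair $(f_{ij},\tilde f_{ij})$ satisfying (12): the first equation follows from the excess just computed, and the second from the formula for $\eta_{23}$. Set $F_j(t)=\int_{-50}^tf_j$. By Lemma 2(b),
$$
e_{ij}F_j(\gamma_{ij}t)>\int_{-\infty}^t\tilde f_{ij}\qquad(t\in Z_i).
$$
Summing over $j\in J_i$ gives (1). ∎

*Proof of Theorem 1.* First let $d=3$, and construct $\eta$ from the system of Lemma 1. What remains is to make the univariate marginals uniform.

The univariate marginals $\eta_1,\eta_2,\eta_3$ of $\eta$ do not depend on $\tau$, because $\eta_{12}$ does not and $\int b_Z=0$. Lay the labelled intervals of each axis end to end, and rescale them by a rational factor so that they lie in $D=[0,1/12]$. Then multiply all densities by a positive rational constant so small that $\eta_l\le1$ for $l=1,2,3$. We keep the names $\eta$ and $w^0$, and extend these functions by zero. Lemma 3 is unaffected, apart from the value of the bound on $w^0$.

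Let $\zeta$ equal $1$ on $D$, equal $0$ on $[1/6,1]$, and be linear in between. The number $\mu=\int(\zeta-\eta_l)$ lies in $[0,1/8]$ and does not depend on $l$. Let $\pi_l$ be the symmetric triangular density on $I_l=(l/4,(l+1)/4)$, so that $\pi_l\le8$. The spline
$$
\omega_l=1-\zeta-\mu\sum_{l'\ne l}\pi_{l'}
$$
is nonnegative, vanishes on $D$, and has integral $\Omega=7/8-2\mu>0$. Define
$$
w^1(x)=\sum_{l=1}^3(\zeta-\eta_l)(x_l)\prod_{l'\ne l}\pi_l(x_{l'})+\Omega^{-2}\prod_{l=1}^3\omega_l(x_l).
$$
This is a nonnegative spline with rational coefficients that do not depend on $\tau$. Its $l$-th univariate marginal is $1-\eta_l$. Put
$$
c^\tau=w^0+w^1,\qquad p^\tau=Hc^\tau=\eta+Hw^1 .
$$
Then $c^\tau$ is a copula density, bounded uniformly in $\tau$. The knots of $p^\tau$ lie in a finite rational set that does not depend on $\tau$, so $p^\tau\in\mathcal P_{m_0}$ for a single $m_0$. Its coefficients are rational polynomials in $\tau$ of degree at most two. This proves (a).

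Let $\tau=2^{-k}$. If $k\in E$, Lemmas 1 and 3 give a spline $w\ge0$ with $Hw=\eta$. Then $w+w^1$ is a spline extension of $p^\tau$, which proves (b).

For (c), suppose that $p^\tau$ has a continuous extension $f$. The formula for $w^1$ shows that $p^\tau=\eta$ on $D^2$. It also shows that if $x_l\in D$ and $x_{l'}\notin D$, then the marginal in these two variables can be positive only when $x_{l'}\in I_l$. The intervals $I_l$ are disjoint, so $f$ vanishes at every point with exactly two coordinates in $D$. The restriction of $f$ to $D^3$ is therefore a continuous nonnegative function with marginals $\eta$. Lemmas 3 and 1 give $k\in E$.

For $d>3$, let $c^\tau$ be constant in $x_4,\dots,x_d$, so that the additional bivariate marginals equal $1$. A trivariate spline extension gives a $d$-variate one in the same way. A continuous $d$-variate extension gives a continuous trivariate one by integration. ∎

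*Proof of Corollary 1.* Apply Theorem 1 to a recursively enumerable set $E$ that is not decidable. An algorithm as in (a) would decide $E$. A bound as in (b) would also decide $E$, by leaving finitely many linear feasibility problems to check for each $k$. If the set in (c) were semialgebraic, then $\{\tau:m^*(p^\tau)<\infty\}$ would be a finite union of points and intervals. Then $E$ or its complement would be finite, and $E$ would again be decidable. ∎

### 3.2 Proof of Theorem 2

Part (c) will be reduced to part (b) by the following lemma.

**Lemma 4.** *If $c$ is a continuous copula density and every $H_{ij}c$ is strictly positive on $[0,1]^2$, then $Hc$ has an extension that is bounded away from zero.*

*Proof.* Let $2\kappa>0$ be a lower bound for all $H_{ij}c$. Choose $n\ge2$ such that $|c(x)-c(x')|\le\kappa$ whenever $\|x-x'\|_\infty\le1/n$. Divide $[0,1]^d$ into cubes of side $1/n$, and call a cube *good* if $c\ge\kappa$ on it.

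Fix $i<j$ and an interior grid point $(x_i,x_j)$. Some point $x$ with these two coordinates has $c(x)\ge2\kappa$. Hence there are four good cubes that project onto the four squares around $(x_i,x_j)$ and agree in all other coordinates.

Let $\varphi=\sum_{i<j}\varphi_{ij}(x_i,x_j)$, where each $\varphi_{ij}$ is constant on grid squares, and suppose that $\varphi$ vanishes on every good cube. The alternating sum over the four cubes above shows that the mixed difference of $\varphi_{ij}$ vanishes at each interior grid point. Thus each $\varphi_{ij}$ is a sum of two univariate functions, and $\varphi=\sum_l\varphi_l(x_l)$. Comparing adjacent cubes among the four shows that each $\varphi_l$ is constant. Hence $\varphi=0$, and in particular $\int\varphi=0$.

By finite-dimensional duality, there is a step function $v$, supported on good cubes, with $Hv=H1$. If $0<\varepsilon\|v\|_\infty\le\kappa$, then $c+\varepsilon(1-v)$ is an extension of $Hc$ and is at least $\varepsilon$. ∎

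*Proof of Theorem 2.* Let $B_t$ denote the B-spline basis of $W_{1/m}$. We use the standard positive smoothing operator
$$
Tf=\sum_t\frac{\int fB_t}{\int B_t}\,B_t ,
$$
and write $T$ also for its bivariate version. It is a tensor product of positive univariate operators that preserve constants and integrals. Thus $Tc$ is a copula density in $W_{1/m}$, and $H_{ij}Tc=Tp_{ij}$. Each value of $Tp_{ij}$ is an average of values of $p_{ij}$ at points within $2/m$ in each coordinate. Therefore
$$
\|Tp_{ij}-p_{ij}\|_\infty\le4L/m .
$$
Summing the squares over $i<j$ gives (a).

For (b), we correct the marginals additively, as Lemma 1 of [1] does for univariate marginals. Put
$$
s(x)=Tc(x)+\sum_{i<j}(p_{ij}-Tp_{ij})(x_i,x_j).
$$
Since $m_0$ divides $m$, we have $s\in W_{1/m}$. Each correction has zero univariate marginals, so $Hs=p$. Finally, $s\ge\kappa-2d(d-1)L/m\ge0$.

For (c), a spline extension is continuous. The converse follows from Lemma 4 and (b). ∎
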